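# THE MINIMAX EXPONENT OF FEATURE MATCHING UNDER ADAPTIVE STATE PERTURBATIONS, FOR KNOWN POSITIVE DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An adversary that perturbs state observations corrupts the demonstrations on which Inverse Reinforcement Learning (IRL) depends. We determine how accurately the expert's actual feature expectations can be recovered from $N$ passive, corrupted demonstrations when the adversary is unknown and history-dependent. Consider a finite Markov decision process (MDP) with known, strictly positive initial and transition probabilities, arbitrary perturbation sets, and a memoryless expert. For every feature whose expectation the adversary can affect, the minimax error is $N^{-1/\theta+o(1)}$. The exponent $\theta\in[2,\infty]$ is the critical moment of the discrepancies that an adversary can conceal. If the expert randomizes over all actions and the dynamics satisfy a generic irreducibility condition, one growth rate $\rho_\infty$ governs the error floor. There is no floor when $\rho_\infty>1$. When $\rho_\infty<1$, there is one for every feature outside an explicit subspace. Every value of $\theta$ occurs with five states. When zero probabilities are allowed, the existence of a floor is undecidable.

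## 1 INTRODUCTION

Demonstrations are recorded through sensors, and sensors can be attacked. The expert then acts on a false state, the environment moves from the true one, and the record contains only the false one. Feature-matching IRL needs to know which states the expert actually visited.

The paper that introduced State-Adversarial Max-Margin IRL (SAMM-IRL; Anonymous) works with the *believed* feature expectation, computed from the perturbed states. For $L$-Lipschitz features and perturbations of size $\delta$, this differs from the *actual* feature expectation by at most $L\delta/(1-\gamma)$. That paper regards the resulting error floor as unavoidable, but proves no lower bound.

We ask how much of this error can be removed using the same passive demonstrations, with no true states and no queries to the expert. The adversary may use the entire past. We assume known, strictly positive dynamics and a memoryless expert.

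The answer depends on what it takes to keep a discrepancy hidden. Suppose two adversaries produce the same data but different beliefs about the true state. The dynamics carry the difference forward, so it must be hidden again at every later step. If it grows, it eventually exceeds the probability available to hide it.

- **Exact exponent (Theorem 1).** For any feature the adversary can affect, the minimax error is $N^{-1/\theta+o(1)}$, where $\theta$ is the critical moment of this growth. One estimator attains it without knowing the expert or $\theta$. For rational data, $1/\theta$ can be computed to any accuracy.
- **Threshold (Theorem 2).** For fully randomized experts and irreducible dynamics, $\theta$ has a spectral formula. For nontrivial features, the floor vanishes above an explicit threshold and is positive below it.
- **Range (Theorems 3 and 4).** A five-state family realizes every exponent and also a positive floor. Without positivity, no algorithm can distinguish a zero floor from the largest possible one.

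## 2 RELATED WORK

Abbeel & Ng (2004) reduced apprenticeship learning to estimating feature expectations, which clean demonstrations permit at rate $N^{-1/2}$. Schlaginhaufen & Kamgarpour (2026) give fast rates for regularized IRL, also with clean data. Zhang et al. (2020) introduced State-Adversarial MDPs (SA-MDPs), and Kaplowitz et al. (2026) compute history-dependent equilibria for a known reward. For passive demonstrations in an SA-MDP, the best guarantee we know is the constant bound of SAMM-IRL.

Illusory attacks (Franzmeyer et al., 2024) mimic the unattacked trajectory law, and dynamic watermarking (Satchidanandan & Kumar, 2017) uses random inputs to expose false sensor reports. Those works concern detection, whereas we must compare every pair of attacks. Off-policy evaluation under partial observability (Tennenholtz et al., 2020) assumes a fixed observation kernel.

Donoho & Liu (1991) and Juditsky & Nemirovski (2009) express minimax risks in convex models through a Hellinger modulus of continuity. We use this principle, and our contribution is to evaluate the modulus. We also borrow the sequence form (von Stengel, 1996), controlled invariant subspaces (Wonham, 1979), and Datko's (1970) passage from summability to exponential decay. Our growth rates are controlled analogues of the joint spectral radius (Rota & Strang, 1960), and the formula for $\theta$ parallels Kesten's (1973) tail exponent. Theorem 4 adapts a reduction of Fijalkow et al. (2016).

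## 3 BACKGROUND

### 3.1 STATE-ADVERSARIAL MARKOV DECISION PROCESS

The model has finite state and action sets $\mathcal S,\mathcal A$, an initial distribution $p_0$, transition matrices $P_a$, a discount $\gamma\in(0,1)$, and nonempty perturbation sets $B(s)\subseteq\mathcal S$. The learner knows all of these. Write $C_o=\{s:o\in B(s)\}$, and ignore observations $o$ for which $C_o$ is empty.

At time $t$, the adversary $\nu$ chooses $o_t\in B(s_t)$. It may randomize and use all past states, observations and actions. The expert draws $a_t\sim\pi(\cdot|o_t)$. Put $P^\pi_o=\sum_a\pi(a|o)P_a$.

**Assumption 1.** *All entries of $p_0$ and of the matrices $P_a$ are at least some $\beta>0$.*

### 3.2 FEATURE EXPECTATIONS FROM DEMONSTRATIONS

After each step, the episode ends independently with probability $1-\gamma$. A demonstration lists the episode's observations and actions. For a feature $\phi:\mathcal S\to\mathbb R$, the actual feature expectation and the minimax risk are

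$$\mu(\pi,\nu)=\mathbb E\sum_{t\ge0}\gamma^t\phi(s_t),\qquad R_N=\inf_{\hat\mu}\sup_\nu\mathbb E\,|\hat\mu-\mu(\pi,\nu)|.$$

The estimator $\hat\mu$ sees $N$ independent demonstrations generated by $(\pi,\nu)$. The *error floor* is $\lim_N R_N$. Our lower bounds hold even if $\pi$ is known, while Algorithm 1 below does not use $\pi$.

### 3.3 ADVERSARIES AS FLOWS

For a history $h=(o_0,a_0,\dots,o_{t-1},a_{t-1})$ of length $|h|=t$, let

$$\pi(h)=\prod_i\pi(a_i|o_i),\qquad \omega(h)=\gamma^t\pi(h).$$

We consider only histories with $\omega(h)>0$. Measures on $\mathcal S$ are row vectors, $\|\cdot\|$ is the $\ell_1$ norm, and $|m|$ is the mass of a nonnegative vector $m$.

A *flow from $z$* consists of vectors $x(h)$, and vectors $x(h,o)$ supported on $C_o$, such that

$$x(\emptyset)=z,\qquad \sum_o x(h,o)=x(h),\qquad x(hoa)=x(h,o)P_a. \tag{1}$$

Every adversary defines a nonnegative flow $m$ from $p_0$. Here $m(h,o)(s)$ is the probability of the observations in $h$, followed by state $s$ and observation $o$, when the actions in $h$ are forced. Conversely, any nonnegative flow from $p_0$ is realized by reporting $o$ with probability $m(h,o)(s)/m(h)(s)$.

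A demonstration $h\ne\emptyset$ has probability $(1-\gamma)\gamma^{-1}\omega(h)|m(h)|$. Moreover,

$$\mu(\pi,\nu)=\sum_h\omega(h)\,m(h)\phi,\qquad \sum_{|h|=t}\omega(h)|m(h)|=\gamma^t|m(\emptyset)|. \tag{2}$$

## 4 CONCEALED DISCREPANCIES AND THE ESTIMATION ALGORITHM

### 4.1 The Lie Exponent

Let $Z$ be the space of vectors with sum zero, and let $Z_o$ consist of those supported on $C_o$. If two adversaries generate the same data, the difference of their flows lies in $Z_o$ at every $(h,o)$.

**Definition 1.** *A* lie *is a flow $x$ with $x(h,o)\in Z_o$ for all $h,o$. Its $q$-*energy *relative to a nonnegative flow $m$, called a* base*, and its* shift *are*

$$\mathcal E_q(m,x)=\sum_h\omega(h)\frac{\|x(h)\|^q}{|m(h)|^{q-1}},\qquad \operatorname{sh}(x)=\sum_h\omega(h)\,x(h)\phi .$$

*Here $0/0=0$ and $c/0=\infty$ for $c>0$. A lie has finite $q$-energy if this holds for some base.*

The energy is the discounted $q$-th moment of the relative discrepancy $\|x(h)\|/|m(h)|$. When it is finite, Hölder's inequality shows that the shift converges absolutely.

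**Definition 2.** *The* lie exponent *$\theta$ is the supremum of $2$ and all $q\ge2$ for which some lie from $0$ has finite $q$-energy and nonzero shift.*

### 4.2 Estimation Algorithm

Write $H^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$. We use the following theorem (Birgé, 1984; Le Cam, 1986, Chapter 16). If two convex sets of laws on a countable space are at squared Hellinger distance at least $\epsilon$, then some test on $N$ samples has both error probabilities at most $e^{-N\epsilon/2}$, uniformly over the two sets.

---

**Algorithm 1** Estimation of the actual feature expectation

1. **Input:** the model, $\phi$, and $N$ demonstrations.
2. List the policies $\pi'$ whose probabilities are positive multiples of $N^{-3}$.
3. For each $\pi'$ and integer $j$, form a *cell*: the demonstration laws of all $(\pi',\nu)$ with $\mu(\pi',\nu)\in[j/N,(j+1)/N]$.
4. Let $J$ be the number of nonempty cells, and set $\epsilon_N=2\log(JN)/N$.
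5. Test every pair of nonempty cells at squared Hellinger distance at least $\epsilon_N$.
6. **Output:** $j/N$ for a nonempty cell that loses no test, or $0$ if there is none.

---

Cells are convex because adversaries can be mixed.

### 4.3 Theoretical Analysis

Throughout, positive constants $c,C$ may depend on the model, $\pi$, $\phi$ and $q$, but not on $N$ or the adversary.

**Theorem 1** (Minimax Exponent). *Suppose Assumption 1 holds. Let $B$ be arbitrary, let $\pi$ be any memoryless expert, and suppose $\mu(\pi,\nu)$ is not the same for all $\nu$. Then*

$$\lim_{N\to\infty}\frac{\log R_N}{\log N}=-\frac1\theta .$$

*More precisely:*

*(a) For every $q>\theta$, Algorithm 1 has expected error at most $CN^{-1/q}$ against every adversary.*

*(b) For $q=2$ and every $q\in(2,\theta)$, we have $R_N\ge cN^{-1/q}$.*

*Proof Sketch.* A lie of size $\eta$ and finite $q$-energy can be realized except on an event of probability $O(\eta^q)$. This gives (b). For (a), we show that every discrepancy expands modulo the subspace from which finite-energy lies start. This expansion bounds the discrepancy by the Hellinger distance between the data laws. See Appendices A.1–A.4. ∎

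**Corollary 1** (Apprenticeship Learning). *Suppose Assumption 1 holds and $\phi:\mathcal S\to\mathbb R^k$ has an expectation that depends on the adversary. Let $\theta$ be the largest exponent of its coordinates. Suppose the learner must output a policy $\hat\pi$ for the unperturbed MDP. Then the minimax expected value of*

$$\max_{\|\mathbf w\|_2\le1}\langle\mathbf w,\mu(\pi,\nu)-\mu_{\hat\pi}\rangle$$

*is $N^{-1/\theta+o(1)}$.*

**Corollary 2** (Computability). *Under Assumption 1, if the model, $\pi$ and $\phi$ are rational, then $1/\theta$ can be computed to any prescribed accuracy.*

*Proof.* See Appendix A.4 for both corollaries. ∎

The exponent takes a simpler form under a further assumption.

**Assumption 2.** *Every $\pi(a|o)$ is positive. No subspace of $Z$ other than $0$ and $Z$ is invariant under all the maps $z\mapsto zP_a$.*

The first condition covers softmax and $\varepsilon$-greedy experts. The second holds for almost all dynamics when $|\mathcal A|\ge2$.

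A *depth-$T$* flow is one defined up to histories of length $T$, which we call its *leaves*. For $z\in Z$, define

$$G_T(z)=\inf\Big(\sum_{|h|=T}\pi(h)\frac{\|x(h)\|^q}{|m(h)|^{q-1}}\Big)^{1/q},\qquad \rho_q=\lim_{T\to\infty}\Big(\sup_{\|z\|=1}G_T(z)\Big)^{1/T}. \tag{3}$$

The infimum is over depth-$T$ lies from $z$ and bases from the uniform distribution, with $\inf\emptyset=\infty$. For $q=\infty$, the quantity minimized is $\max_{|h|=T}\|x(h)\|/|m(h)|$.

Call $\phi$ *transparent* if there are functions $V,\psi$ with

$$\phi(s)+\gamma(P^\pi_oV)(s)-V(s)=\psi(o)\quad\text{whenever }o\in B(s). \tag{4}$$

In that case $\mu=p_0V+\mathbb E\sum_t\gamma^t\psi(o_t)$, so the actual expectation is itself a believed one, up to a constant.

**Theorem 2** (Threshold for the Error Floor). *Under Assumptions 1 and 2, the limits $\rho_q$ exist for $1\le q\le\infty$ and increase to $\rho_\infty$. Every nontransparent feature has the same exponent,*

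$$\theta=\sup\big(\{2\}\cup\{q\ge2:\gamma\rho_q^{\,q}<1\}\big). \tag{5}$$

*For these features:*

- *If $\rho_\infty>1$, then $R_N$ tends to zero polynomially.*
- *If $\rho_\infty<1$, then the error floor is positive.*
- *If $\rho_\infty=1$, then no polynomial rate is possible.*

*Proof.* See Appendix A.5. ∎

**Remark 1.** Suppose the states split into two nonempty groups that share no observation. Then $\rho_q=\infty$. Under Assumptions 1 and 2, this single trustworthy bit gives error at most $N^{-1/2+o(1)}$ for every feature, however large the perturbations within each group are.

## 5 EXAMPLES AND DISCUSSION

### 5.1 A FIVE-STATE FAMILY

Let $\mathcal S=\mathbb Z_5$, $\mathcal A=\{0,1\}$ and $B(s)=\{s,s+1\}$. Take $p_0$ uniform and $\gamma>1/4$. Under action $a$, the state moves to $2s+a$ with probability $\lambda$, and otherwise is redrawn uniformly. The expert has $\pi(1|0)=1/3$, and $\pi(1|o)=1/2$ for $o\neq0$. The features are the five state indicators.

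**Theorem 3** (Every Exponent Occurs). *As $\lambda$ ranges over $(0,1)$, the largest exponent of these features takes every value in $[2,\infty]$. For $\lambda<1/6$, some feature has a positive floor. For $\lambda>1/2$, none does.*

*Proof.* See Appendix A.6. ∎

The perturbation size, discount and features are fixed in this family. The quantities in the bound $L\delta/(1-\gamma)$ therefore cannot determine whether a floor exists.

### 5.2 DYNAMICS WITH ZERO PROBABILITIES

**Theorem 4** (Undecidability). *Fix a rational $\gamma\in(0,1)$ and put $D=\gamma/(1-\gamma)$. There is a computable family of finite rational SA-MDPs with $s\in B(s)$ and $|B(s)|\le2$, each with a known memoryless expert and a binary feature, with the following properties. Each instance has either $R_N\to0$ or $R_N=D/2$ for all $N$, and it is undecidable which. Among instances of the first kind, the sample size needed for $R_N\le D/4$ has no computable upper bound.*

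*Proof.* See Appendix A.7. ∎

## 6 CONCLUSION

For known positive dynamics and memoryless experts, the growth of concealed discrepancies determines the minimax exponent of passive feature matching. The exponent ranges from the clean-data value to no convergence at all.

The results are asymptotic for a fixed model, and we do not claim that Algorithm 1 is efficient. The upper bounds cover the stationary adversary of SAMM-IRL. The lower bounds use adversaries with memory that need not minimize the expert's reward. We leave open the rates for sparse dynamics and the existence of a floor at $\rho_\infty=1$.

## A PROOFS

Assumption 1 holds until Appendix A.7. We use three elementary facts.

First, for any seminorm $d$, the function $(m,x)\mapsto d(x)^q/|m|^{q-1}$ is lower semicontinuous, convex and positively homogeneous. It is therefore subadditive. It also decreases with $|m|$.

Second, for $1\le q'<q$, Hölder's inequality over any set of histories gives

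$$\sum\omega\frac{d(x)^{q'}}{|m|^{q'-1}}\le\Big(\sum\omega\frac{d(x)^q}{|m|^{q-1}}\Big)^{q'/q}\Big(\sum\omega|m|\Big)^{1-q'/q}, \tag{6}$$

whenever the first sum on the right is finite.

Third, a base can be *topped up* to start from any prescribed positive vector, and finite energy is preserved. To do so, scale it down and add a flow of the *uniform adversary*, which reports a uniform element of $B(s)$.

### A.1 LIES OF FINITE ENERGY

For $2\le q<\infty$, let $L_q$ be the set of vectors from which a lie of finite $q$-energy starts. By subadditivity, it is a subspace of $Z$. For any subspace $L\subseteq Z$, define

$$K_o(L)=\{z\text{ supported on }C_o:\ zP_a\in L\text{ whenever }\pi(a|o)>0\}\subseteq Z_o .$$

**Lemma 1.** *A lie of finite $q$-energy has $x(h)\in L_q$ and $x(h,o)\in K_o(L_q)$ everywhere. Moreover, $L_q=\sum_oK_o(L_q)$.*

*Proof.* Since $\omega(hg)=\omega(h)\omega(g)$, restricting a lie to a subtree preserves finite energy. This proves the first claim and the inclusion $\subseteq$.

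Conversely, let $z\in K_o(L_q)$. Put all of $z$ on observation $o$, and continue below each $oa$ with a finite-energy lie from $zP_a$. For the base, use the uniform adversary at the first step and top up the bases of the continuations. ∎

A *$q$-rule* on a subspace $L\subseteq Z$ consists of a norm $\|\cdot\|'$ on $L$, a depth $T\geq1$, a base $m^\circ$ from $(\beta/2)\mathbf 1$, and a linear map $z\mapsto x^z$. The flow $x^z$ is a depth-$T$ lie from $z$ whose leaf vectors lie in $L$. We require

$$\Lambda_T(\|x^z\|')\le\tfrac12\|z\|',\qquad\text{where }\ \Lambda_T(f)=\Big(\sum_{|h|=T}\omega(h)\frac{f(h)^q}{|m^\circ(h)|^{q-1}}\Big)^{1/q}. \tag{7}$$

For $q=\infty$, set $\Lambda_T(f)=\max_{|h|=T}f(h)/|m^\circ(h)|$. Reapplying the rule at every leaf extends $x^z$ to an infinite lie, still linear in $z$. For a lie $x$, write $X(h)=\sum_o\|x(h,o)\|$, so that $X(h)\ge\|x(h)\|$.

**Lemma 2.** *Given a $q$-rule, $z\in L$, and a nonzero $p\ge\beta|p|\mathbf 1$, the lie $x^z$ has a base $m$ from $p$ such that*

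$$m(h,o)(s)\ge c|m(h)|\ \ (s\in C_o),\qquad \sum_h\omega(h)\frac{X(h)^q}{|m(h)|^{q-1}}<\infty. \tag{8}$$

*For $q=\infty$, the second condition reads $\sup_hX(h)/|m(h)|<\infty$.*

*Proof.* For the first $T$ steps, use $|p|m^\circ$ plus the uniform adversary's flow from $p-(\beta/2)|p|\mathbf 1$. The latter vector is at least $(\beta/2)|p|\mathbf 1$. Within this block, positivity therefore gives $m(h,o)(s)\ge c|p|\ge c|m(h)|$. Linearity gives $X(h)\le C\|z\|'$.

Each leaf satisfies $m(h)\ge\beta|m(h)|\mathbf 1$, so the construction can be repeated. By (7), the sum of $\omega(\|x\|')^q/|m|^{q-1}$ over the roots of blocks shrinks by a factor of at least $2^q$ per generation. Each block contributes to (8) at most a constant times its root's term. For $q=\infty$, the ratio $\|x\|'/|m|$ at least halves from one block root to the next. ∎

**Lemma 3.** *The subspace $L=L_q$ has a $q$-rule for the $\ell_1$ norm. Furthermore, let $d$ be the distance to $L$. If a lie and a base satisfy*

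$$\sum_h\omega(h)\frac{d(x(h))^q}{|m(h)|^{q-1}}<\infty, \tag{9}$$

*then $x(\emptyset)\in L$.*

*Proof.* Let $L'\supseteq L$ be the subspace of starting vectors of lies satisfying (9). Such lies stay in $L'$. Write $L'=L\oplus W$, with components $z_L$ and $z_W$.

Choose finite-energy lies from a basis of $L$, and lies satisfying (9) from a basis of $W$. Extend linearly to a map $z\mapsto x^z$. Let $m^\circ$ be the sum of their bases, topped up to start from $(\beta/2)\mathbf 1$ and to have positive mass everywhere.

The terms of a convergent series tend to zero, and $\|z_W\|$ is comparable to $d(z)$ on $L'$. Hence, for large $T$,

$$\Lambda_T(\|x^z\|)\le\tfrac14\|z\|\quad(z\in L),\qquad \Lambda_T(\|(x^z)_W\|)\le\tfrac14\|z\|\quad(z\in W).$$

Fix this $T$. Choose $M\geq 1$ such that $\Lambda_T(\|(x^z)_L\|)\le M\|z\|/4$ for $z\in W$. The lies $x^z$ with $z\in L$ stay in $L$, so (7) holds on $L'$ for the norm

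$$\|z\|'=\|z_L\|+M\|z_W\|.$$

Lemma 2 now gives $L'\subseteq L_q$. Thus $W=0$, which proves both claims. ∎

### A.2 THE LOWER BOUND

For $V\in\mathbb R^{\mathcal S}$, put $b_o=\phi+\gamma P^\pi_oV-V$. Call $\phi$ *$L$-visible* if, for some $V$, we have $zb_o=0$ for all $o$ and all $z\in K_o(L)$.

For any flow from $0$ with $\sum_h\omega(h)\|x(h)\|<\infty$, the equations (1) telescope to give

$$\sum_h\omega(h)\,x(h)\phi=\sum_h\omega(h)\sum_ox(h,o)b_o. \tag{10}$$

**Lemma 4.** *Suppose $L$ has a $q$-rule, where $2\le q\le\infty$. Choose $V$ with $zV=\operatorname{sh}(x^z)$ on $L$. Suppose $zb_o\ne0$ for some $o$ and some $z\in K_o(L)\cap L$. Then $\theta\ge q$ and $R_N\ge cN^{-1/q}$.*

*Proof.* There are two lies from $z$. The first is $x^z$, with shift $zV$. The second puts all of $z$ on $o$ and continues with $x^{zP_a}$ below each $oa$. Its shift is $z(\phi+\gamma P_o^\pi V)$.

By Lemma 2, both have bases from $p_0$ satisfying (8). For the second, use the uniform adversary at the first step. Subtract the first lie from the second and average the bases. This gives a pair $(m,x)$ satisfying (8), with $x(\emptyset)=0$ and $\operatorname{sh}(x)=zb_o\ne0$. In particular, $\theta\ge q$.

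Fix a small $\eta>0$. Call $h$ *critical* if it is the first history on its branch with $\eta X(h)>c|m(h)|$, where $c$ is the constant in (8). Define $m^\pm=m\pm\eta x$ until a critical history is reached, and continue from there with the uniform adversary. By (8), both flows are nonnegative, so both describe adversaries.

For finite $q$, Markov's inequality gives

$$\epsilon:=\sum_{h\text{ critical}}\omega(h)|m(h)|\le C\eta^q.$$

The two laws agree on every demonstration without a critical proper prefix. The other demonstrations have total probability $\epsilon$ under each law. Their total variation distance is thus at most $\epsilon$.

Over the histories at or below critical ones, each of $\omega|m|$ and $\omega|m^\pm|$ sums to $\epsilon/(1-\gamma)$. By (2) and (6),

$$|\mu^+-\mu^--2\eta\operatorname{sh}(x)|\le C\epsilon+C\eta\,\epsilon^{1-1/q}\le C\eta^q.$$

The two-point bound $R_N\ge\frac12|\mu^+-\mu^-|(1-N\epsilon)$ finishes the proof when $\eta$ is a small multiple of $N^{-1/q}$.

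For $q=\infty$, a fixed small $\eta$ produces no critical histories. The two laws then coincide, while $\mu^+\ne\mu^-$. ∎

### A.3 THE UPPER BOUND

Given a subspace $L\subseteq Z$, let $d$ be the distance to $L$, and let $\Psi(m,x)=d(x)^q/|m|^{q-1}$.

**Lemma 5.** *Let $L=L_{q'}$, where $2\le q'<q$. There is a $T$ such that every depth-$T$ lie $x$ and nonzero base $m$ satisfy*

$$\max_{1\le t\le T}\sum_{|h|=t}\omega(h)\Psi(m(h),x(h))\ge4^q\,\Psi(m(\emptyset),x(\emptyset)). \tag{11}$$

*Proof.* Suppose there is a counterexample for every $T$. Scale each so that $|m(\emptyset)|=d(x(\emptyset))=1$. By (2) and (6),

$$\sum_{|h|\le T}\omega(h)\frac{d(x(h))^{q'}}{|m(h)|^{q'-1}}\le4^{q'}\sum_{t\ge0}\gamma^{t(1-q'/q)}. \tag{12}$$

The right side is finite and independent of $T$.

Since $|m(h)|\le1$, the class of $x(h)$ in $Z/L$ is bounded for each fixed $h$. So is the class of $x(h,o)$ in $Z_o/K_o(L)$, because $\sum_a\pi(a|o)d(zP_a)$ is a norm on that quotient. Pass to a diagonal subsequence along which all these classes and the bases converge. By Lemma 1, the equations (1) make sense for the classes, and they persist in the limit.

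Lift the limiting classes to a lie, starting at the root. Given $x(h)$, choose representatives $x(h,o)\in Z_o$. Their sum differs from $x(h)$ by an element of $L=\sum_oK_o(L)$, which can be absorbed into the representatives.

By (12) and lower semicontinuity, this lie satisfies (9) with exponent $q'$. Lemma 3 gives $x(\emptyset)\in L$, contradicting $d(x(\emptyset))=1$. ∎

**Lemma 6.** *Let $q\ge2$. Suppose a subspace $L\subseteq Z$ satisfies (11) for some $T$, and $\phi$ is $L$-visible. Let $H$ be the Hellinger distance between the demonstration laws of $(\pi,\nu_1)$ and $(\pi,\nu_2)$. Then*

$$|\mu(\pi,\nu_1)-\mu(\pi,\nu_2)|\le CH^{2/q}.$$

*Proof.* Let $x$ and $m$ be the difference and the sum of the two flows. Put $y(h)=x(h)\mathbf 1$. Then $|y(h)|\le\|x(h)\|\le|m(h)|$. The inequality $(p-p')^2/(p+p')\le2(\sqrt p-\sqrt{p'})^2$ gives

$$\sum_h\omega(h)\frac{y(h)^2}{|m(h)|}\le CH^2. \tag{13}$$

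Define

$$e(h)=\omega(h)\Psi(m(h),x(h)),\qquad F(h)=\sum_{|g|\le T}\omega(hg)\frac{y(hg)^2}{|m(hg)|}.$$

*Step 1: a local inequality.* Fix $h$ with $|m(h)|>0$, and put

$$Y=\max_{|g|\le T}|y(hg)|,\qquad E=Y^q/|m(h)|^{q-1}.$$

The depth-$T$ flows below $h$ form a finite-dimensional space that does not depend on $h$. The lies are the subspace on which all the totals $y$ vanish. Hence there is a depth-$T$ lie $\tilde x$ within $CY$ of $x$ at every node of this subtree.

Let $u$ be the uniform adversary's flow below $h$, started from the uniform vector of mass $|m(h)|$. It has mass at least $c|m(h)|$ at every node of the subtree. By subadditivity, at each such node,

$$\Psi(m+u,\tilde x)\le\Psi(m,x)+\Psi(u,\tilde x-x)\le\Psi(m,x)+CE.$$

At the root $h$, we also have $\Psi(m,x)\le4^{q-1}\Psi(m+u,\tilde x)+CE$. Finally, $\omega(h)E\le CF(h)$, because $q\ge2$ and $|y(hg)|\le|m(hg)|\le|m(h)|$.

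Apply (11) to $(m+u,\tilde x)$. For some $t(h)\in\{1,\dots,T\}$, we obtain

$$e(h)\le\tfrac12\sum_{|g|=t(h)}e(hg)+CF(h). \tag{14}$$

This holds trivially when $m(h)=0$.

*Step 2: iteration.* Substitute (14) into itself repeatedly. After $j$ generations, the remaining terms lie on histories none of which extends another. Since $e\le\omega|m|$, their contribution is at most $2^{-j}\omega(h)|m(h)|$, which tends to zero.

A history $hg$ appears at most once, and only in a generation $j\ge|g|/T$. Thus

$$e(h)\le C\sum_g2^{-|g|/T}F(hg).$$

Summing over $h$ and using (13) yields $\sum_he(h)\le CH^2$.

*Step 3: the feature expectation.* Take $V$ from the definition of visibility. On vectors supported on $C_o$, the functional $z\mapsto zb_o$ vanishes on the kernel of the seminorm $\sum_a\pi(a|o)d(zP_a)$. It is therefore bounded by a constant times that seminorm. By (10) and (6),

$$|\mu(\pi,\nu_1)-\mu(\pi,\nu_2)|\le C\sum_h\omega(h)d(x(h))\le C\Big(\sum_he(h)\Big)^{1/q}\le CH^{2/q}.\qquad∎$$

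### A.4 PROOFS OF THEOREM 1 AND ITS COROLLARIES

**Part (b).** Let $2<q<\theta$. By (6), some lie from $0$ has finite $q$-energy and nonzero shift. By Lemma 1 and (10), $\phi$ is not $L_q$-visible. Lemmas 1, 3 and 4 then give the bound.

For $q=2$, take two adversaries with different feature expectations, and mix them with weights $\frac12\pm\eta$. The two mixtures have squared Hellinger distance $O(\eta^2)$, and their feature expectations differ by $c\eta$. Take $\eta$ to be a small multiple of $N^{-1/2}$ and apply the two-point bound.

**Part (a).** Let $\theta<q'<q$. Then $\phi$ is $L_{q'}$-visible, since otherwise Lemmas 1, 3 and 4 would give $\theta\ge q'$. By Lemma 5, Lemma 6 applies.

Choose a listed policy $\tilde\pi$ within $O(N^{-3})$ of $\pi$. For any adversary, replacing $\pi$ by $\tilde\pi$ changes $\mu$ by $O(N^{-3})$. It changes the law of one episode by $O(N^{-3})$ in total variation. We may therefore assume that the data come from $\tilde\pi$.

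The number $J$ is polynomial in $N$, so $\epsilon_N=O(\log N/N)$. With probability at least $1-1/N$, the true cell loses no test. On that event, the selected cell was not tested against the true cell. Hence there are pairs $(\tilde\pi,\nu_1)$ in the true cell and $(\pi',\nu_2)$ in the selected cell with $H^2<\epsilon_N$.

Let $\alpha_1,\alpha_2$ be the laws of the last observation under these two pairs. The last observation and action have joint laws $\alpha_1\tilde\pi$ and $\alpha_2\pi'$. Data processing and the triangle inequality give

$$\sum_o\alpha_2(o)H^2\big(\pi'(\cdot|o),\tilde\pi(\cdot|o)\big)\le4\epsilon_N .$$

We have $\pi'/\tilde\pi\le N^3$, and $v\log v-v+1\le C(\log N)(\sqrt v-1)^2$ for $0\le v\le N^3$. Consider complete episodes, including their true states, under $(\pi',\nu_2)$ and $(\tilde\pi,\nu_2)$. By the chain rule, their KL divergence is

$$\frac1{1-\gamma}\sum_o\alpha_2(o)\operatorname{KL}\big(\pi'(\cdot|o)\,\|\,\tilde\pi(\cdot|o)\big)\le C\epsilon_N\log N .$$

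The quantity $(1-\gamma)\mu$ is the expected feature of the last state. Pinsker's inequality therefore gives

$$|\mu(\pi',\nu_2)-\mu(\pi,\nu_2)|\le C(\epsilon_N\log N)^{1/2}.$$

By the triangle inequality, the demonstration laws of $(\pi,\nu_1)$ and $(\pi,\nu_2)$ satisfy $H^2\le C\epsilon_N\log N$. Lemma 6 now bounds the expected error by $C(\log^2N/N)^{1/q}$. Since $q>\theta$ was arbitrary, the logarithms can be absorbed.

The limit in the theorem follows from (a), (b) and the boundedness of $R_N$. ∎

**Proof of Corollary 1.** The loss equals $\|\mu(\pi,\nu)-\mu_{\hat\pi}\|_2$. Any learner thus provides the estimator $\mu_{\hat\pi}$, which gives the lower bound.

For the upper bound, the pair $(\pi,\nu)$ acts as a history-dependent policy of the unperturbed MDP. Hence $\mu(\pi,\nu)$ lies in that MDP's polytope of feature expectations. Estimate each coordinate by Algorithm 1, noting that part (a) did not use dependence on the adversary. Project the estimate onto the polytope, which cannot increase the error, and output a policy realizing the projection. ∎

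**Proof of Corollary 2.** For rational $q>2$ and an integer $T$, consider two statements:

1. Some subspace has a depth-$T$ $q$-rule for the $\ell_1$ norm that satisfies the hypothesis of Lemma 4.
2. Some subspace satisfies the hypotheses of Lemma 6 at depth $T$.

In the first statement, $V$ is determined on $L$ by the finite equation

$$zV=\sum_{|h|<T}\omega(h)x^z(h)\phi+\sum_{|h|=T}\omega(h)x^z(h)V.$$

Indeed, iterating this equation recovers the shift, by Lemma 2 and (6). Both statements are thus first-order sentences over the real field, and they are decidable by Tarski's theorem.

The first implies $\theta\ge q$. The second implies $\theta\le q$, by the proofs of (a) and (b). Those proofs also show that every rational $q>2$ other than $\theta$ satisfies the appropriate statement for some $T$. Enumerating all pairs $(q,T)$ gives upper and lower bounds converging to $1/\theta$. ∎

### A.5 PROOF OF THEOREM 2

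The expert gives every action positive probability, so Lemma 1 shows that $L_q$ is invariant under every $P_a$. Hence $L_q$ is $0$ or $Z$.

If $L_q=0$, every lie of finite $q$-energy has zero shift. If $L_q=Z$, then $K_o(L_q)=Z_o$, so visibility means transparency. In that case, Lemmas 3 and 4 give $\theta\ge q$ for every nontransparent feature. To prove (5), it therefore suffices to show

$$L_q=Z\iff\gamma\rho_q^{\,q}<1. \tag{15}$$

If the subspaces $Z_o$ do not span $Z$, then $\rho_q=\infty$ and $L_q\ne Z$, and the theorem follows. Assume from now on that they span $Z$.

*Growth rates.* In this part, constants are independent of $T$ and of $q\in[1,\infty]$.

The function $G_T$ is a finite seminorm. For the triangle inequality, add two lies and mix their bases in proportion to their costs. Let $\kappa_T$ and $\underline\kappa_T$ be its maximum and minimum on the unit sphere of $Z$.

Suppose the base starts instead from a vector $p\ge\beta|p|\mathbf 1$. Topping up in both directions shows that the optimal cost is within constant factors of $|p|^{1/q-1}G_T(z)$. Applying this at each history of length $T$ gives

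$$c\,\underline\kappa_{T'}G_T(z)\le G_{T+T'}(z)\le C\kappa_{T'}G_T(z). \tag{16}$$

Next, take a lie from $z$ and fix an action $a$. Sum its subtrees below $oa$ over all $o$, and do the same for its base. This gives a lie from $zP_a$. Subadditivity and $\min\pi>0$ imply $G_{T-1}(zP_a)\le CG_T(z)$. By (16), it follows that $G_T(zP_a)\le CG_T(z)$.

By irreducibility, the images of any unit vector $z\in Z$ under products of fewer than $|\mathcal S|$ matrices span $Z$. By compactness, they express every unit vector with uniformly bounded coefficients. Therefore $\kappa_T\le C\underline\kappa_T$. Fekete's lemma and (16) show that $\rho_q$ exists and that

$$c\kappa_T\le\rho_q^{\,T}\le C\kappa_T. \tag{17}$$

The weights $\pi(h)|m(h)|$ on the leaves sum to one. So $G_T(z)$ is nondecreasing in $q$ and at most its value at $q=\infty$. Conversely, a lie and base of cost $G$ satisfy

$$\|x(h)\|\le G\,\pi(h)^{-1/q}|m(h)|^{1-1/q}$$

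at every leaf. The feasible families of leaf vectors form a closed set. Taking a subsequential limit shows that $G_T(z)$ converges to its value at $q=\infty$. Since (17) is uniform in $q$, we conclude that $\rho_q\uparrow\rho_\infty$.

*The criterion.* If $L_q=Z$, finite-energy lies from a basis show that $\gamma^T\kappa_T^q\to0$. By (17), $\gamma\rho_q^q<1$.

Conversely, suppose $\gamma^{1/q}\rho_q<1$, allowing $q=\infty$. Choose nearly optimal depth-$T$ lies from a basis of $Z$. Extend them linearly, and rescale the sum of their bases to start from $(\beta/2)\mathbf 1$. For large $T$, this is a $q$-rule on $Z$. For finite $q$, Lemma 2 completes the proof of (15).

If $\rho_\infty<1$, Lemma 4 with $q=\infty$ gives a positive floor. If $\rho_\infty>1$, then $\gamma\rho_q^q\to\infty$, so $\theta<\infty$. If $\rho_\infty=1$, then (5) gives $\theta=\infty$. The bounds in Appendix A.4 give the stated rates. ∎

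### A.6 PROOF OF THEOREM 3

On $Z$, the matrix $P_a$ acts as $\lambda$ times the permutation $s\mapsto2s+a$. These two permutations generate the affine group of $\mathbb Z_5$. That group is doubly transitive, so it acts irreducibly on $Z$. Thus Assumptions 1 and 2 hold.

*Some indicator is nontransparent.* We have $C_o=\{o-1,o\}$. Write $\delta_s$ for the point mass at $s$. Apply $\delta_o-\delta_{o-1}$ to (4) and sum around the cycle. This gives

$$(\delta_1-\delta_4-\delta_0+\delta_3)V=0.$$

Equation (4) also determines $\phi$ from $V$, up to a constant. Modulo constants, the transparent features therefore have dimension at most three, whereas the indicators span four dimensions.

*Bounds on growth.* After an action, a piece $\xi(\delta_o-\delta_{o-1})$ becomes $\lambda\xi(\delta_s-\delta_{s-2})$ for some $s$. Any splitting of this vector has coefficient $\lambda\xi+v$ on two edges of the cycle and $v$ on the other three, for some $v$. Since

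$$2|\lambda\xi+v|+3|v|\ge2\lambda|\xi|,$$

we obtain $\rho_q\ge\rho_1\ge2\lambda$.

In the other direction, any $z\in Z$ can be split along a path into pieces of norm at most $\|z\|$. The uniform adversary gives each observation at least a fraction $(1-\lambda)/5$ of the mass. Hence $\rho_\infty\le5\lambda/(1-\lambda)$.

Theorem 2 now gives both claims about the floor. It also gives $\theta=\infty$ for $\lambda<1/6$, and $\theta=2$ when $4\gamma\lambda^2>1$.

*Intermediate exponents.* Multiplying by $(\lambda'/\lambda)^{|h|}$ converts lies for $\lambda$ into lies for $\lambda'$. Suppose the transition matrices for $\lambda'$ dominate $\alpha$ times those for $\lambda$, where $0<\alpha\le1$. Then every base $m$ for $\lambda$ yields a base for $\lambda'$ that dominates $\alpha^{|h|}m(h)$. Consequently,

$$\rho_q(\lambda')\le\frac{\lambda'}{\alpha\lambda}\,\rho_q(\lambda).$$

We can take $\alpha\to1$ as $\lambda'\to\lambda$. Exchanging the two parameters shows that $\rho_q$ is continuous in $\lambda$.

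For any $q_*\in(2,\infty)$, some $\lambda$ therefore satisfies $\gamma\rho_{q_*}^{q_*}=1$. There $\rho_{q_*}>1$, so monotonicity in $q$ and (5) give $\theta=q_*$. ∎

### A.7 PROOF OF THEOREM 4

Let $f(g)$ be the probability that a given rational probabilistic automaton accepts the word $g$. It is undecidable whether $f(g)>1/2$ for some $g$ (Paz, 1971). We may assume that the alphabet contains $0$ and $1$.

*Construction.* The actions are the letters and an extra symbol $\#$. The initial state is uniform on $\{i_0,i_1\}$. From $i_j$, action $j$ starts the automaton, and any other action leads to a state $v$. The rest of the system has two sides.

- On the *automaton side*, letters drive the automaton. Action $\#$ leads to $u_1$ from an accepting state and to $u_0$ otherwise. The following step restarts the automaton.
- On the *coin side*, letters leave $v$ fixed. Action $\#$ leads to $v_0$ or $v_1$ with equal probability. The following step returns to $v$.

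The perturbation sets are

$$B(i_j)=\{i_0,i_1\},\quad B(u_j)=\{u_j,v_j\},\quad B(v)=\{v\},\quad B(v_0)=\{v_0\},\quad B(v_1)=\{v_0,v_1\},$$

and $B(s)=\{s,v\}$ for each automaton state $s$. The expert plays $j$ on observing $i_j$, and otherwise acts uniformly. The feature is the indicator of the automaton side. Thus $\mu$ equals $D$ times the probability of entering that side.

*Case 1: $f\le1/2$ everywhere.* One adversary reports the initial state truthfully, and afterwards reports only $v$, $v_0$ and $v_1$. A second adversary flips the initial report. At $v_1$, it reports $v_1$ with probability $2f(g)$, where $g$ is the word just played.

The two demonstration laws coincide, while the feature expectations are $D$ and $0$. Hence $R_N\ge D/2$, and the constant estimate $D/2$ attains this risk.

*Case 2: $f(g)>1/2$ for some $g$.* After the first step, the law of the true trajectory depends only on the side. Consider the rounds that spell $g$, and count those whose outcome is reported as $u_1$ or $v_1$. On the automaton side, their frequency tends to $f(g)$. On the coin side, it is at most the frequency of the true state $v_1$, which tends to $1/2$.

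A test on the first $T$ steps therefore identifies the side with error tending to zero as $T\to\infty$, uniformly over adversaries. Average this test over the demonstrations longer than $T$, and multiply by $D$. Letting $N\to\infty$ and then $T\to\infty$ gives $R_N\to0$.

Finally, let $\ell$ be the length of the shortest word with $f(g)>1/2$. The adversaries of Case 1, with $2f$ capped at one, have the same law for the first $\ell$ steps. Thus $R_N\ge\frac D2(1-N\gamma^\ell)$, and $R_N\le D/4$ requires $N\ge\gamma^{-\ell}/2$. A computable bound on this sample size would bound $\ell$ and decide the automaton problem. ∎
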